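# State-Invariance of a Single Switching Time in Hybrid LQG Systems and Mean Field Games Is EXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid linear quadratic Gaussian (LQG) mean field game theory relies on state-invariant switching, meaning that one deterministic switching time is optimal for every initial state. Firoozi, Pakniyat and Caines gave sufficient matrix conditions for this property. This paper shows how far such conditions can be improved for one switch between two modes. If optimality is required from every starting time, an exact Riccati criterion exists. If it is required only from the initial time, recognizing state-invariance is EXPTIME-hard. This holds for systems of unrestricted dimension with constant rational coefficients written in binary, a scalar input, scalar noise and no switching cost. Hence no polynomial-time test is both necessary and sufficient, a conclusion that needs no complexity conjecture. The same lower bound is proved for verifying a state-invariant Nash equilibrium against all adapted deviations, in major-minor games with time-varying coefficients, ten-dimensional agents and an unrestricted number of subpopulations.

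## 1 Introduction

Mean Field Game (MFG) theory replaces a game among many agents by a control problem for a representative agent together with a consistency condition [8, 9]. In the LQG case these reduce to Riccati equations, even when a major agent is present [7]. The reduction is generally lost if an agent also chooses when to change its dynamics, because the best time depends on the realized state. It survives when the switching time is state-invariant.

Starting from the Stochastic Hybrid Minimum Principle [10], Pakniyat and Caines [11] identified hybrid LQG problems with realization-independent Riccati equations. Firoozi, Pakniyat and Caines [3] built a hybrid MFG theory on a sufficient condition: a Hamiltonian difference matrix must be negative definite before the switch, zero at it, and positive definite afterwards. They also remark that many subpopulations may make the game intractable, since the number of discrete states grows. A related problem with one controlled change of dynamics is treated through stochastic Riccati equations in [6]. It is natural to ask whether the condition of [3] can be weakened until it becomes necessary while remaining checkable.

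Lower bounds in control theory are surveyed in [1]. Choosing a long switching sequence for a linear system is NP-hard [18], and so is approximating the best LQG sensor design [17]. Succinctly described LQR value problems are BQP-complete [15]. These results imply intractability only under unproved conjectures. The closest precedent in strength is the EXPTIME-completeness of queueing network control [13]. No unconditional bound of this kind appears to have been published for a fully observed LQG system with a single switch.

The contributions are as follows:

- For one switch, a necessary and sufficient Riccati criterion is given for state-invariance from all starting times (Theorem 1). Its proof is a standard verification argument.
- The main result is that state-invariance from the initial time alone is EXPTIME-hard to recognize, even for constant coefficients (Theorem 2). The dimension is part of the input and the entries are written in binary.
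- The same bound holds for verifying an equilibrium of a time-varying major-minor game with agents of fixed dimension and many subpopulations (Theorem 4). Only two discrete states are visited.

Three ideas are borrowed: games against nature [12], the space-bounded interactive proofs of Fortnow and Lund [4], and the use of high frequencies to encode a search, which goes back to Plaisted [14]. The new step is to make one switching decision enforce exponentially many steps of a computation, with exact optimality at every initial state.

Section 2 states the single-agent results and Section 3 the result for games. Section 4 constructs the hard systems, and Section 5 concludes. The longer proofs are in the appendices.

## 2 State-Invariant Switching for Single-Agent Hybrid LQG Systems

Let $w$ be a scalar Wiener process with augmented filtration $\mathcal F_t$, $t\in[t_0,T]$. A hybrid input consists of a progressively measurable square-integrable process $u$ and a stopping time $\tau\in[t_0,T]$. The discrete state is $q=1$ before $\tau$ and $q=2$ from $\tau$ on. As in [3, Section 2],

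$$dx^q=(A^qx^q+B^qu)\,dt+D^q\,dw,\qquad x^2(\tau)=\Psi x^1(\tau-),\qquad D^2=\Psi D^1. \tag{1}$$

Writing $\|x\|_P^2=x^{\mathsf T}Px$, the cost is

$$J=\mathbb E\Big[\int_{t_0}^T\big(\|x^q\|_{P^q}^2+\|u\|_{R^q}^2\big)dt+\|x^1(\tau-)\|_{C(\tau)}^2+\|x^2(T)\|_{\bar P}^2\Big]. \tag{2}$$

The coefficients are continuous, $\Psi$ is constant, $C$ is continuously differentiable, $P^q,C,\bar P\ge0$ and $R^q>0$.

A time $t_s$ is *state-invariant* if, for every initial state at $t_0$, the infimum of $J$ is attained with $\tau=t_s$. It is *persistently state-invariant* if, for every starting time $t$ and every state in mode 1, the infimum is attained with $\tau=\max(t,t_s)$.

Define

$$\mathcal R^q(\Pi)=P^q+\Pi A^q+(A^q)^{\mathsf T}\Pi-\Pi B^q(R^q)^{-1}(B^q)^{\mathsf T}\Pi .$$

Let $\Pi^2$ solve $-\dot\Pi^2=\mathcal R^2(\Pi^2)$ with $\Pi^2(T)=\bar P$, and put

$$\Gamma=\Psi^{\mathsf T}\Pi^2\Psi+C,\qquad H=\dot\Gamma+\mathcal R^1(\Gamma).$$

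Given $t_s$, let $\Pi^1$ solve $-\dot\Pi^1=\mathcal R^1(\Pi^1)$ on $[t_0,t_s]$ with $\Pi^1(t_s)=\Gamma(t_s)$.

**Theorem 1 (Criterion for Persistent State-Invariance).** *A time $t_s\in(t_0,T)$ is persistently state-invariant if and only if*

1. *$\Pi^1(t)\le\Gamma(t)$ for all $t\le t_s$;*
2. *$\int_t^{t_s}\big(\|D^1\|^2_{\Pi^1}-\|D^2\|^2_{\Pi^2}\big)ds\le0$ for all $t\le t_s$;*
3. *$H(t)\ge0$ for all $t\ge t_s$.*

*Proof.* See Appendix A.

When $C=0$, $H$ is the matrix $H^\Delta$ of [3, Theorem 1], and condition 2 follows from condition 1. By Riccati comparison, condition 1 follows from the sign that [3] imposes before $t_s$.

For stopping, where $\Psi=0$, condition 2 says that $\Pi^1D^1=0$ on $[t_0,t_s]$. This hypothesis must be added to the stopping corollary of [3], since stopping immediately at $x=0$ costs nothing.

Condition 3 concerns times that an agent who switches at $t_s$ never reaches in mode 1. The next theorem shows that no tractable condition can replace it exactly.

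Fix the horizon $[t_0,T]=[-\pi/8,\pi/2]$. Let $\mathcal S$ be the class of systems (1)–(2) with a scalar input and constant rational matrices, where $A^1,A^2$ are skew-symmetric and

$$B^2=0,\qquad P^1=0,\qquad P^2=0,\qquad C=0,\qquad R^1=R^2=1.$$

A system is specified by listing all its entries in binary. EXPTIME is the class of languages decidable in time $2^{\ell^{O(1)}}$ on inputs of length $\ell$.

**Theorem 2 (Hardness of State-Invariance).** *For every language $\mathcal L$ in EXPTIME there is a polynomial-time map from words to systems in $\mathcal S$ with the following properties.*

*(a) If the word is not in $\mathcal L$, then $\tau=0$ is the unique optimal switching time for every initial state.*

*(b) If the word is in $\mathcal L$, then from the initial state $0$ some hybrid input costs at least $1$ less than every hybrid input with a deterministic switching time.*

*In particular, deciding whether a system in $\mathcal S$ has a state-invariant switching time is EXPTIME-hard.*

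*Proof.* See Section 4 and Appendices B and C.

**Corollary 3 (No Efficient Exact Criterion).** *There is $c>0$ such that no algorithm decides the existence of a state-invariant switching time on $\mathcal S$ in time $O(2^{\ell^c})$, where $\ell$ is the input length.*

*Proof.* By the time hierarchy theorem [5], some language in EXPTIME cannot be decided in time $O(2^n)$. Theorem 2 maps its words of length $n\ge2$ to inputs of length at most $n^a$, for some $a$. Take $c=1/(2a)$. ∎

Unless PSPACE = EXPTIME, there is no exact polynomial-space criterion either. This covers the feasibility of any system of linear matrix inequalities that can be written down in polynomial time, because existential sentences over the reals are decidable in polynomial space [2].

## 3 Major-Minor Hybrid LQG Mean Field Games

Consider the game of [3, Section 3] on the same horizon, with time-varying coefficients and $K$ subpopulations of equal size. The major agent in mode $q$ and a minor agent $i$ of type $k$ obey

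$$\begin{aligned}
dx_0&=(A_0^qx_0+B_0^qu_0+F_0^qx^{(N)})\,dt+D_0\,dw_0,\\
dx_i&=(A_kx_i+B_ku_i+G_kx_0+F_kx^{(N)})\,dt+D_k\,dw_i,
\end{aligned}\tag{3}$$

where $x^{(N)}$ is the average state of the active minor agents. Costs are quadratic, and all initial states are zero. The major agent switches once, with no jump and no switching cost.

Let $\mathfrak p$ be the profile in which all inputs vanish, the major agent switches at time $0$, and the minor agents stay until $T$. Deviations range over all adapted hybrid inputs. This class is larger than the linear feedbacks used in the $\epsilon$-Nash theorem of [3].

**Theorem 4 (Hardness of Verifying a State-Invariant Equilibrium).** *For every $\mathcal L$ in EXPTIME there is a polynomial-time map from words to games (3), with agents of dimension $10$ and continuous coefficients given by explicit formulas, such that for every population size $N$ divisible by $K$:*

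*(a) if the word is not in $\mathcal L$, then $\mathfrak p$ is an exact Nash equilibrium;*

*(b) if the word is in $\mathcal L$, then $\mathfrak p$ is not an $\epsilon$-Nash equilibrium for any $\epsilon<1$.*

*Proof.* See Appendix D.

In these games $K$ grows with the word, and the minor agents are uncontrolled. Their role is to store information for the major agent. Thus many subpopulations make verification intractable even when no ordering of discrete events has to be found.

## 4 Construction of the Hard Systems

### 4.1 Cyclic Programs

A *cyclic program* has Boolean variables, each of which is a *decision* or a *coin*. Its body is a list of $r$ instructions, repeated $m$ times, with $m$ written in binary. An instruction does one of three things: it lets a player choose a decision variable, it flips a coin fairly, or it checks a disjunction of three literals.

Every variable is written in the body, and each coin is flipped before it is checked. The player observes the whole past, and the *loss* is the number of failed checks. A program is *good* if some strategy has expected loss at most $1/4$ from the all-false assignment. It is *bad* if every strategy has expected loss at least $3/4$ from every initial assignment.

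**Lemma 5.** *For every $\mathcal L$ in EXPTIME, a polynomial-time map sends words in $\mathcal L$ to good programs and all other words to bad programs.*

*Proof.* Fortnow and Lund [4] prove that every language in EXPTIME has a bounded-error public-coin interactive proof whose verifier uses polynomial space and exponential time. By repetition, both errors may be taken to be at most $1/8$.

Arrange that each step reads one bit from the prover and then tosses one coin. Add a clock so that a run lasts exactly $m_0$ steps, where $m_0$ is a power of two. From any configuration, valid or not, the clock advances modulo $m_0$. When it wraps, the verifier returns to its initial configuration, which is encoded by zeros.

A circuit of polynomial size takes a configuration $X$, the prover's bit and the coin. It outputs the next configuration $X'$ and a flag indicating that a run has ended without acceptance. The body of the program is:

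1. Choose $X$ and check that it equals the stored $X'$.
2. Choose the prover's bit and flip the coin.
3. Choose the values of all gates, including $X'$, and check the clauses that define each gate.
4. Check that the flag is false.

Let $m=2m_0$. For a word in $\mathcal L$, two honest runs have expected loss at most $2/8$. For any other word, consider a play with no failed check. It reaches the initial configuration within $m_0$ repetitions and then completes an accepting run. This has probability at most $1/8$, so the expected loss is at least $7/8$. ∎

### 4.2 Realization with Constant Coefficients

The programs will be encoded in a *reduced problem*

$$\begin{gathered}
dY=\mathbf b(t)u\,dt+\boldsymbol\sigma(t)\,dw,\\
J=\mathbb E\Big[\int_{t_0}^\tau u^2dt+|\mathbf L(\tau)Y(\tau)|^2+\int_\tau^T|\mathbf L\boldsymbol\sigma|^2dt\Big].
\end{gathered}\tag{4}$$

**Lemma 6.** *Let the entries of $\mathbf b,\boldsymbol\sigma,\mathbf L$ be trigonometric polynomials with integer frequencies and rational coefficients, listed term by term in binary. One can compute in polynomial time a system in $\mathcal S$ whose cost equals (4) whenever $u=0$ after $\tau$. Here $Y(t_0)$ is a fixed linear function of the initial state.*

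*Proof.* Any matrix of such polynomials has the form $Ge^{St}E$, with $S$ skew-symmetric and $G,S,E$ rational. To see this, take one $2\times2$ rotation block for each column and each frequency, and place the coefficients in $G$. Apply this representation twice:

$$[\mathbf b\ \ \boldsymbol\sigma](t)=Ge^{-A^1t}[B^1\ \ D^1],\qquad \mathbf L(t)Ge^{-A^1t}=G'e^{A^2(T-t)}\Psi .$$

The second representation is rational because $T=\pi/2$. Put $\bar P=G'^{\mathsf T}G'$ and $D^2=\Psi D^1$. Then $Y=Ge^{-A^1t}x^1$ has the dynamics in (4), and

$$G'x^2(T)=\mathbf L(\tau)Y(\tau)+\int_\tau^T\mathbf L\boldsymbol\sigma\,dw.$$

The Itô isometry gives the cost. ∎

Since $B^2=0$, a nonzero input after $\tau$ only adds cost. Such inputs are ignored below.

### 4.3 Encoding a Program

The input will write the decisions and the noise will flip the coins. Switching while the program runs normally costs at least $\theta^2$, where $\theta$ is a state coordinate. Each passed check gives a small chance of switching at a discount, so the expected discount counts the passed checks. The weights are chosen so that delaying the switch breaks even at expected loss $1/2$.

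**Parameters.** Let $\nu=rm$, and let $\nu_c\ge2$ be the total number of checks executed. By increasing $m_0$, assume that $\nu$ exceeds a sufficiently large absolute constant. All constants in $O(\cdot)$ are absolute. Put

$$\Lambda=\nu^3,\quad M=\Lambda^8,\quad \omega=\Lambda^{12},\quad \delta=\frac1{100r},\quad p=\frac4{3\pi\Lambda},\quad t_1=\frac\pi8 .$$

Compute a rational $\lambda\in(0,1)$ with

$$\big|\lambda^2-1+p(\nu_c-\tfrac12)\big|\le\Lambda^{-2}. \tag{5}$$

**Gates.** An *exact gate* for an interval $S\subset[0,1]$ is a continuous function $q_S:[0,1]\to[0,1]$ that equals $1$ on $S$ and vanishes at distance at least $\delta$ from $S$. Let $g_0,g_1,g_2$ be the functions $q_S(\sin^2t)$ for, respectively,

$$S=[\tfrac6{20},\tfrac7{20}],\qquad S=[\tfrac5{20},\tfrac9{20}],\qquad S=[\tfrac9{20},1].$$

All three vanish for $|t|\le t_1$. Wherever $g_0\ne0$, one has $g_1=1$ and $g_2=0$. On the *window* $[\pi/4,\pi/2]$, one has $g_0=g_1=0$ and $g_2=1$.

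**Cells.** Replace each choice or flip in the body by a *writing cell*. Replace each check by a *ticket cell* followed by three *reading cells*, one for each literal. Divide $[1/4,3/4]$ into equal consecutive intervals $S_j$, one for each cell. Let $S_j'$ and $S_j''$ be the middle third and middle ninth of $S_j$, and set

$$\chi=q_{[3/4,1]}\Big(\frac{1+\sin8mt}2\Big),\qquad h_j=\chi\,q_{S_j'}(\sin^24mt),\qquad h_j^\circ=\chi\,q_{S_j''}(\sin^24mt).$$

The window consists of $m$ periods of these functions. In the second half of each period $\chi=0$. In the first half, $\sin^24mt$ crosses the intervals $S_j$ in order, and $\chi=1$ during the crossings. Each cell is identified with the corresponding time interval.

Thus $h_j$ vanishes outside cell $j$, and $h_j=1$ wherever $h_j^\circ\ne0$. Since $|S_j|\ge1/(8r)$, each cell contains an interval of length at least $1/(288\nu)$ on which $h_j^\circ=1$.

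**Dynamics.** The state $y$ consists of $\theta$, a ticket coordinate $y_*$, and one coordinate $y_v$ for each variable:

$$\begin{aligned}
d\theta&=g_0\,dw, & dy_v&=g_2\sum_{j\text{ writes }v}h_j\,dw\quad(v\text{ a coin}),\\
dy_*&=g_2\sum_{j\text{ ticket}}h_j\,dw,\qquad & dy_v&=\Lambda g_2\sum_{j\text{ writes }v}h_j\,u\,dt\quad(v\text{ a decision}).
\end{aligned}\tag{6}$$

Write this as $dy=bu\,dt+\sigma\,dw$.

**Cost.** For a reading cell $j$, define $\Theta_j(t)y\in\mathbb R^5$ as follows. Its first three entries are

$$\Lambda^2M(y_*\cos\omega t-\theta\sin\omega t),\qquad \Lambda\theta\sin M\omega t,\qquad \Lambda\theta(\cos2t+\sin^2\omega^4t). \tag{7}$$

The last two depend on the literal of the cell. For a decision $v$, they are $(2(y_v-\theta),0)$ if the literal is $v$, and $(2y_v,0)$ if it is $\neg v$. For a coin $v$, they are

$$2\Lambda^2M(y_v\cos\omega^2t-\theta\sin\omega^2t),\qquad \Lambda^2\theta(\sin2M\omega^2t\mp\sin^2\omega^3t), \tag{8}$$

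with the upper sign for $v$ and the lower sign for $\neg v$. Summing over reading cells, let

$$L(t)y=\Big(\lambda g_1\theta,\ \ g_2\big(1-\textstyle\sum_jh_j^\circ\big)\theta,\ \ g_2\sum_jh_j\Theta_j(t)y\Big)\in\mathbb R^7. \tag{9}$$

For the system started at time $t_1$ and a stopping time $\tau\ge t_1$, define

$$\mathcal N(u,\tau)=\mathbb E\Big[|L(\tau)y(\tau)|^2-\int_{t_1}^\tau|L\sigma|^2dt\Big].$$

**Lemma 7.** *The following hold for any choice of exact gates.*

*(i) Suppose that the program is bad or that $\tau$ is deterministic. If the uncontrolled coordinates of $y(t_1)$ have modulus at most $4\Lambda$, then $\mathcal N(u,\tau)\ge-O(\Lambda^{-3})$.*

*(ii) If the program is good and $y(t_1)=0$, then some $(u,\tau)$ satisfies*

$$\mathcal N(u,\tau)\le-\frac p{100},\qquad \mathbb E\int u^2dt=O(\nu^2\Lambda^{-2}),\qquad \mathbb E|y(\tau)|^2=O(\nu).$$

*Proof.* See Appendix B.

Appendix C removes the error term and the bound on the state in (i), and replaces the gates by polynomials.

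## 5 Conclusions

For one switch, the Riccati approach of [3] can be sharpened to an exact criterion for persistent state-invariance. For state-invariance from the initial time alone, no polynomial-time criterion is exact, even with constant coefficients. The lower bounds are worst-case statements in which the dimension or the number of subpopulations grows. No matching upper bound is claimed, and the case in which both quantities are fixed is not settled here.

## References

[1] V. D. Blondel and J. N. Tsitsiklis. A survey of computational complexity results in systems and control. *Automatica*, 36:1249–1274, 2000.

[2] J. Canny. Some algebraic and geometric computations in PSPACE. *Proc. STOC*, 1988.

[3] D. Firoozi, A. Pakniyat and P. E. Caines. A class of hybrid LQG mean field games with state-invariant switching and stopping strategies. *Automatica*, 141, 2022. arXiv:1810.02920.

[4] L. Fortnow and C. Lund. Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science*, 113:55–73, 1993.

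[5] J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. *Trans. Amer. Math. Soc.*, 117:285–306, 1965.

[6] J. Huang, X. Li and J. Yong. A mixed linear quadratic optimal control problem with a controlled time horizon. arXiv:1212.0594.

[7] M. Huang. Large-population LQG games involving a major player: the Nash certainty equivalence principle. *SIAM J. Control Optim.*, 48:3318–3353, 2010.

[8] M. Huang, R. P. Malhamé and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.*, 6:221–252, 2006.

[9] J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese J. Math.*, 2:229–260, 2007.

[10] A. Pakniyat and P. E. Caines. On the stochastic minimum principle for hybrid systems. *Proc. IEEE CDC*, 2016.

[11] A. Pakniyat and P. E. Caines. A class of linear quadratic Gaussian hybrid optimal control problems with realization-independent Riccati equations. *Proc. IFAC World Congress*, 2017.

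[12] C. H. Papadimitriou. Games against nature. *J. Comput. System Sci.*, 31:288–301, 1985.

[13] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Math. Oper. Res.*, 24:293–305, 1999.

[14] D. A. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoretical Computer Science*, 31:125–138, 1984.

[15] M. Serry and J. Liu. Succinct infinite-horizon Lyapunov and LQR value problems are BQP-complete. arXiv:2611.12757.

[16] A. Shamir. IP = PSPACE. *J. ACM*, 39:869–877, 1992.

[17] V. Tzoumas, L. Carlone, G. J. Pappas and A. Jadbabaie. LQG control and sensing co-design. arXiv:1802.08376.

[18] Z. Wu and Q. He. Optimal switching sequence for switched linear systems. arXiv:1805.04677.

## Appendix A. Proof of Theorem 1

From $(t,x)$, the least cost with an immediate switch is

$$W(t,x)=\|x\|^2_{\Gamma(t)}+\int_t^T\|D^2\|^2_{\Pi^2}ds.$$

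For $t\le t_s$, the least cost with a switch at $t_s$ is

$$V(t,x)=\|x\|^2_{\Pi^1(t)}+\int_t^{t_s}\|D^1\|^2_{\Pi^1}ds+\int_{t_s}^T\|D^2\|^2_{\Pi^2}ds.$$

The inequality $V\le W$ for all $t\le t_s$ and all $x$ is equivalent to conditions 1 and 2. These conditions are therefore necessary.

If the input is optimal after $\tau$, Itô's formula and $D^2=\Psi D^1$ give

$$J=W(t,x)+\mathbb E\int_t^\tau\Big((x^1)^{\mathsf T}Hx^1+\|D^1\|_C^2+\|u+(R^1)^{-1}(B^1)^{\mathsf T}\Gamma x^1\|^2_{R^1}\Big)ds. \tag{10}$$

For $t\in[t_s,T)$, choose the feedback that cancels the last term and let a deterministic $\tau$ decrease to $t$. Optimality of an immediate switch gives $x^{\mathsf T}H(t)x+\|D^1\|_C^2\ge0$ for all $x$. Scaling $x$, and using continuity at $T$, yields condition 3.

Conversely, condition 3 and (10) make an immediate switch optimal at every $t\ge t_s$. Now start at $t<t_s$ with any hybrid input. At time $\min(\tau,t_s)$, the conditional remaining cost is at least $W$, and hence at least $V$. Completing the square with $\Pi^1$ up to that time gives $J\ge V(t,x)$. ∎

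## Appendix B. Proof of Lemma 7

The process (6) is continued up to $T$, regardless of $\tau$.

*Step 1 (Times before the window).* The supports of the gates give $|L\sigma|=\lambda g_0$. Since $\theta^2-\int g_0^2dt$ is a martingale,

$$\mathcal N=\mathbb E\big[|L(\tau)y(\tau)|^2-\lambda^2\theta(\tau)^2+\lambda^2\theta(t_1)^2\big]. \tag{11}$$

The bracket is nonnegative when $\tau<\pi/4$. There are three cases.

- If $\sin^2\tau\le5/20$, then $\theta(\tau)=\theta(t_1)$.
- If $5/20\le\sin^2\tau\le9/20$, then $g_1=1$.
- Otherwise $g_2=1$. Either the second entry of (9) is $\theta$, or $h_j=1$ for some reading cell. In the latter case $\tau\le\pi/4-\pi/(8m)$, so $\cos2\tau\ge1/(2m)$. The third entry of (7) then has modulus at least $|\theta|$.

*Step 2 (Decoding the state).* On the window, $\theta$ is constant and almost surely nonzero. For a coordinate with value $s$, define its *angle* $\alpha=\arctan(s/\theta)$ and its *phase* $\phi=M\alpha\bmod\pi$.

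Call a decision true if $|y_v-\theta|<|\theta|/2$. Call a coin true if $\sin2\phi\ge0$, and *ambiguous* if $|\sin2\phi|\le2\Lambda^{-2}$. Variables change only in their writing cells, so these rules define a nonanticipating play of the program.

For the $i$th check, let $\phi_i$ be the phase of $y_*$ after its ticket cell. Set

$$X_i=(1-\Lambda^2\sin^2\phi_i)_+,\qquad Z=\sum_iX_i\,\mathbf 1\{\text{check }i\text{ passes}\}.$$

For every real $a$,

$$|\theta|\,|\sin M(a-\alpha)|\le M|\theta|\,|\sin(a-\alpha)|\le M|s\cos a-\theta\sin a|. \tag{12}$$

Hence the first two entries $e_1,e_2$ of (7) satisfy $\Lambda|\theta\sin\phi_i|\le|e_1|/\Lambda+|e_2|$. By the Cauchy–Schwarz inequality,

$$e_1^2+e_2^2\ge\frac{\theta^2\Lambda^2\sin^2\phi_i}{1+\Lambda^{-2}}\ge\theta^2(1-X_i-\Lambda^{-2}).$$

A false decision literal contributes at least $\theta^2$ to $|\Theta_jy|^2$. So does a false coin literal, unless the coin is ambiguous. Indeed, if both entries of (8) have modulus below $|\theta|$, then (12) gives $|\sin2M\omega^2t-\sin2\phi|<\Lambda^{-2}$, and therefore $\pm\sin2\phi>-2\Lambda^{-2}$.

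At each time in the window, either the second entry of (9) is $\theta$ or its last block is some $\Theta_jy$. Let $\mathcal A$ be the event that some flip in the window is ambiguous. It follows that, throughout the window,

$$|L(t)y(t)|^2\ge\theta^2\big(1-\Lambda^{-2}-Z-\mathbf 1_{\mathcal A}\big). \tag{13}$$

At a deterministic time, $Z$ may be replaced here by one fixed $X_i$.

*Step 3 (Phases are nearly uniform).* Given the past at the start of a flip or ticket cell, the written coordinate ends the cell with a Gaussian density $\varphi$. Its mean $\mu$ is the value at the start of the cell, and its variance $\varsigma^2$ lies in $[1/(288\nu),1]$.

The density of the angle is $|\theta|^{-1}(\theta^2+s^2)\varphi(s)$, where $s=\theta\tan\alpha$. The total variation of this function is at most

$$|\theta|^{-1}\int\big(2|s|\varphi+(\theta^2+s^2)|\varphi'|\big)ds=O\Big(\frac{1+\theta^2+\mu^2}{|\theta|\varsigma}\Big).$$

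Average the density over each of $M$ consecutive intervals of length $\pi/M$. This makes the phase exactly uniform, and changes the density in $L^1$ by at most $\pi/M$ times its variation.

Write $\mathbb E'$ for expectation given $\mathcal F_{\pi/4}$. For each flip or ticket cell in the window, take the total variation distance between the conditional law of its phase and the uniform law. Let $\kappa$ be the $\mathbb E'$-expectation of the sum of these distances. There are at most $\nu$ terms, and $\theta$ and $\mu$ have third absolute moments $O(\Lambda^3)$. Therefore

$$\mathbb E[\theta^2\kappa]=O(\nu^{3/2}\Lambda^3/M)=O(\Lambda^{-3}). \tag{14}$$

For a uniform phase, $\mathbb P(X_i>0)\le1/\Lambda$ and

$$\mathbb EX_i=\frac2{\pi\Lambda}\int_0^1\frac{1-s^2}{\sqrt{1-s^2/\Lambda^2}}\,ds=p+O(\Lambda^{-3}).$$

Whether a check passes is determined before its ticket cell. If $F$ denotes the loss of the play, then

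$$\mathbb E'Z=p(\nu_c-\mathbb E'F)+O(\nu\Lambda^{-3}+\kappa),\qquad \mathbb E'\mathbf 1_{\mathcal A}=O(\nu\Lambda^{-2}+\kappa). \tag{15}$$

The optimal expected remaining loss in the fair program lies in $[0,\nu]$. A choice cannot decrease it. A biased flip changes its expectation by at most $\nu$ times the bias. Summing over the instructions gives $\mathbb E'F\ge3/4-\nu\kappa$ for a bad program. For a good program, an optimal strategy of the fair program, started from the all-false assignment, gives $\mathbb E'F\le1/4+\nu\kappa$.

*Step 4 (Proof of (i)).* For a bad program, (13), (15) and $p\nu\le1$ give, on $\{\tau\ge\pi/4\}$,

$$\mathbb E'|L(\tau)y(\tau)|^2\ge\theta^2\big(1-p(\nu_c-\tfrac34)-O(\nu\Lambda^{-2}+\kappa)\big).$$

This also holds for any program when $\tau$ is deterministic, because only one $X_i$ is involved and $\nu_c-3/4\ge1$. By (5), the right side is at least $\theta^2(\lambda^2-O(\kappa))$, since $p/4$ dominates $O(\nu\Lambda^{-2})$. Step 1, (11) and (14) now give (i).

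*Step 5 (Proof of (ii)).* Use no input before the window. In the window, follow an optimal strategy of the fair program, storing false as $0$ and true as $\theta$. A change $\Delta\in\{0,\pm\theta\}$ is written by the input $u=\Delta h_j/(\Lambda\int h_j^2dt)$, where the integral is over the cell. The total expected energy is $O(\nu^2\Lambda^{-2})$. Decision coordinates stay bounded by $|\theta|$, and the others are martingales of bounded variance. Hence $\mathbb E|y(\tau)|^2=O(\nu)$.

At the first passed check with $X_i>0$, switch in the reading cell of a true literal. If there is no such check, switch at $T$, where $|Ly|^2=\theta^2$.

It remains to choose the instant within the cell. Let $t'$ be the left end of the interval on which $h_j^\circ=1$, and define four target angles:

- $a_1$ is the angle of $y_*$.
- For a coin literal, $a_2$ is the angle of $y_v$ and $\sin^2a_3=|\sin2Ma_2|$. For a decision literal, $a_2=a_3=0$.
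- $a_4$ satisfies $\sin^2a_4=-\cos2t'$.

Starting from $t'$, for $l=1,2,3,4$ in turn, advance $t$ by less than $\pi/\omega^l$ so that $\omega^lt\equiv a_l\pmod\pi$. The resulting time $\tau$ is known at $t'$ and lies within $2\pi/\omega$ of it, so $h_j^\circ(\tau)=1$. Each $\omega^l\tau$ is within $2\pi/\omega$ of $a_l$ modulo $\pi$.

At the target angles and time $t'$, all entries of $\Theta_jy$ vanish except the second, whose square is $\theta^2(1-X_i)$. The error in each entry is $O(\Lambda^2M/\omega)|y|=O(\Lambda^{-2})|y|$. Thus

$$|L(\tau)y(\tau)|^2\le\theta^2(1-X_i)+O(\Lambda^{-2})|y(\tau)|^2 .$$

The selected $X_i$, taken to be $0$ if none is selected, is at least

$$Z-\sum_iX_i\,\mathbf 1\{X_{i'}>0\text{ for some }i'<i\}.$$

By Step 3, the subtracted sum has $\mathbb E'$-expectation $O(\nu^2\Lambda^{-2}+\kappa)$. Equations (5), (11), (14) and (15) give

$$\mathcal N\le-\frac p4\,\mathbb E\,\theta(T)^2+O(\nu^2\Lambda^{-2}).$$

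Finally, $\mathbb E\,\theta(T)^2\ge1/20$ and $\nu^2\Lambda^{-2}=O(p/\nu)$, which proves (ii). ∎

## Appendix C. Proof of Theorem 2

*Step 1 (Polynomial gates).* Put $\eta=\Lambda^{-20}$ and $k=2\delta^{-2}\lceil\log_2(2/\eta)\rceil$. Then $k=O(r^2\log\nu)$ and $k\le\Lambda$. Define the Bernstein polynomial

$$\tilde q_S(s)=\sum_{i:\ \operatorname{dist}(i/k,S)\le\delta/2}\binom ki s^i(1-s)^{k-i}.$$

By Hoeffding's inequality, $\tilde q_S\ge1-\eta$ on $S$, and $\tilde q_S\le\eta$ at distance at least $\delta$ from $S$. Clipping $(\tilde q_S-\eta)/(1-2\eta)$ to $[0,1]$ gives an exact gate $q_S$ with $|q_S-\tilde q_S|\le\eta$.

Use these exact gates in Section 4.3, and mark with a tilde the objects built from $\tilde q_S$ instead. Then $|\sigma|\le1$ and

$$\|L\|,\|\tilde L\|\le\Lambda^{11},\qquad \|\tilde L-L\|\le\Lambda^{11}\eta,\qquad |\tilde b-b|+|\tilde\sigma-\sigma|\le\Lambda^2\eta. \tag{16}$$

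The polynomials defining $\tilde g_1$ and $\tilde g_2$ omit the term $i=0$. Hence $\tilde g_1,\tilde g_2\le k\sin^2t$, and $\|\tilde L(t)\|\le2k\Lambda^{11}t^2$.

Add a coordinate $z$ with $dz=dw$. In (4), take $Y=(z,\tilde y)$ and

$$\mathbf L(t)Y=\big(\Lambda^{-1}z\sin t,\ \ \Lambda^{-1}\tilde y\sin t,\ \ \tilde L(t)\tilde y\big). \tag{17}$$

Every coefficient is a trigonometric polynomial with $O(k^2)$ terms. Its integer frequencies and rational coefficients have polynomial bit length and are computable in polynomial time. Thus Lemma 6 applies.

Since $\mathbf L(0)=0$, the hybrid input $u=0$, $\tau=0$ costs $\gamma=\int_0^T|\mathbf L\boldsymbol\sigma|^2dt$ from every state. In general,

$$J-\gamma=\mathbb E\Big[\int_{t_0}^\tau u^2dt+|\mathbf L(\tau)Y(\tau)|^2-\int_0^\tau|\mathbf L\boldsymbol\sigma|^2dt\Big]. \tag{18}$$

The bracket is strictly positive on $\{\tau<0\}\in\mathcal F_0$. For the lower bound it therefore suffices to consider $\tau\ge0$. Put $\tau_1=\min(\tau,t_1)$.

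*Step 2 (The cost of any delay).* For $t>0$, the function $\Phi(t,z)=t^3e^{-4z^2/t}$ satisfies

$$\Phi_t+\tfrac12\Phi_{zz}=e^{-4z^2/t}(36tz^2-t^2)\le40tz^2-t^2.$$

It is nonnegative, has bounded derivatives $\Phi_t,\Phi_z,\Phi_{zz}$ for $t\le t_1$, and tends uniformly to zero as $t\downarrow0$. Itô's formula gives $\mathbb E\int_0^{\tau_1}tz^2dt\ge\mathbb E\tau_1^3/120$.

Now $\sin2t\ge0$ on $[0,T]$ and $\sin2t\ge t$ on $[0,t_1]$. So the contribution of the first block of (17) to (18) is

$$\Lambda^{-2}\,\mathbb E\int_0^\tau z^2\sin2t\,dt\ \ge\ \frac{\mathbb E\tau_1^3}{120\Lambda^2}. \tag{19}$$

*Step 3 (The other blocks).* Suppose that the program is bad or that $\tau$ is deterministic. On $[0,t_1]$ one has $\sigma=0$, and hence $|\tilde\sigma|\le\Lambda^2\eta$. There the last two blocks of (17) contribute at most $\Lambda^{-3}t^2$ to $|\mathbf L\boldsymbol\sigma|^2$.

On $\{\tau\ge t_1\}$, let $\mathbb E_1$ denote expectation given $\mathcal F_{t_1}$. The remaining contribution to (18) is at least $\mathcal C-\mathcal G$, where

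$$\begin{aligned}
\mathcal C&=\mathbb E_1\Big[\int_{t_1}^\tau u^2dt+\Lambda^{-2}|\tilde y(\tau)|^2\sin^2\tau+|\tilde L(\tau)\tilde y(\tau)|^2\Big],\\
\mathcal G&=\mathbb E_1\int_{t_1}^\tau\big(\Lambda^{-2}|\tilde\sigma|^2\sin^2t+|\tilde L\tilde\sigma|^2\big)dt.
\end{aligned}$$

By (16), $|\tilde L\tilde\sigma-L\sigma|=O(\Lambda^{-7})$. Since $|L\sigma|\le1$, it follows that $\mathcal G\le2$. If $\mathcal C\ge2$, then $\mathcal C-\mathcal G\ge0$.

Otherwise $\mathbb E_1\int_{t_1}^\tau u^2dt\le2$ and $\mathbb E_1|\tilde y(\tau)|^2\le16\Lambda^2$. The uncontrolled coordinates are martingales, so they have modulus at most $4\Lambda$ at $t_1$.

Run the exact system from $y(t_1)=\tilde y(t_1)$ with the same hybrid input. In conditional $L^2$ norm at time $\tau$, (16) gives

$$\|\tilde L\tilde y-Ly\|_2\le\Lambda^{11}\eta\|\tilde y\|_2+\Lambda^{11}\|\tilde y-y\|_2=O(\Lambda^{13}\eta)=O(\Lambda^{-7}). \tag{20}$$

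Also $\|\tilde L\tilde y\|_2\le\sqrt2$. The terms of $\mathcal C-\mathcal G$ involving $\tilde L$ therefore equal $\mathcal N(u,\tau)+O(\Lambda^{-7})$. By Lemma 7(i), this is at least $-O(\Lambda^{-3})$. The terms with the factor $\Lambda^{-2}$ have a nonnegative sum, by Itô's formula applied to $\sin^2t$ times the square of each uncontrolled coordinate.

Thus $\mathcal C-\mathcal G\ge-O(\Lambda^{-3})$ in both cases. Using $\mathbb P(\tau\ge t_1)\le t_1^{-3}\mathbb E\tau_1^3$ and (19), one obtains for every initial state

$$J-\gamma\ge\Big(\frac1{120\Lambda^2}-O(\Lambda^{-3})\Big)\mathbb E\tau_1^3. \tag{21}$$

The right side is positive unless $\tau=0$ almost surely. This proves (a). It also shows that, for any program, every deterministic switching time costs at least $\gamma$.

*Step 4 (Good programs).* Start from $Y(t_0)=0$. Use no input before $t_1$, and then use the hybrid input of Lemma 7(ii), regarded as a functional of $w$. The exact system has $y(t_1)=0$ and $\|Ly(\tau)\|_2=O(1)$. Estimate (20) also holds when both systems start at $t_0$. Hence

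$$J-\gamma\le-\frac p{100}+O(\nu^2\Lambda^{-2})\le-\frac p{200}.$$

Finally, multiply $D^1$ and $D^2$ by $\Lambda$. Rescaling states and inputs by $\Lambda$ multiplies every cost by $\Lambda^2$. This preserves (a) and makes the saving at least $\Lambda^2p/200\ge1$, which proves (b). Since EXPTIME is closed under complement, the hardness statement follows. ∎

**Remark 1.** In both cases of Theorem 2, $\Gamma(0)=\dot\Gamma(0)=0$. So the Hamiltonian continuity condition $H(0)=0$ and conditions 1 and 2 of Theorem 1 hold for every constructed system.

**Remark 2.** Some hardness remains without large numbers. For a language in PSPACE, the polynomial-time public-coin verifier of [16] makes $\nu$ polynomial. Fourier coefficients are bounded by twice the supremum norm, so all matrix entries then have polynomial magnitude. Recognizing state-invariance is PSPACE-hard under this restriction.

## Appendix D. Proof of Theorem 4

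Choose the exact gates to be twice continuously differentiable piecewise polynomials with rational data. In (4), take $Y=(z,y)$, with $dz=dw$ and

$$\mathbf L(t)Y=\big(\Lambda^{-1}z\sin t,\ L(t)y\big)\in\mathbb R^8.$$

Start from $Y(t_0)=0$. Then $y$ and $L$ vanish on $[t_0,t_1]$. For a bad program, (18), (19) and Lemma 7(i) give (21), so $u=0$, $\tau=0$ is optimal. For a good program, Lemma 7(ii) gives a saving of at least $p/200$.

Let $K$ be the dimension of $Y$, and let $\mathbf L_k$ be the $k$th column of $\mathbf L$. The major agent has state $(z,U,\zeta)\in\mathbb R^{1+1+8}$. A minor agent of type $k$ has state $(\xi_k,\beta_k,0)\in\mathbb R^{1+8+1}$, with

$$\dot\xi_k=-\dot{\mathbf b}_kU-\dot{\boldsymbol\sigma}_kz,\qquad \dot\beta_k=\ddot{\mathbf L}_k\xi_k-\dot{\mathbf L}_k\big(\dot{\mathbf b}_kU+\dot{\boldsymbol\sigma}_kz\big).$$

Its state costs are zero. Zero input and staying until $T$ are therefore a best response.

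In mode 1, the major agent obeys $dz=dw_0$, $dU=u_0\,dt$ and

$$d\zeta=\Big(\dot{\mathbf L}(\mathbf bU+\boldsymbol\sigma z)+\sum_{k=1}^K\beta_k+\mathbf L\mathbf b\,u_0\Big)dt+\mathbf L\boldsymbol\sigma\,dw_0 .$$

The sum is $K$ times a block of $x^{(N)}$, so these equations have the form (3). In mode 2 the drift is zero and the diffusion is unchanged. The major agent's cost is $\mathbb E[\int u_0^2dt+|\zeta(T)|^2]$. All coefficients are given by formulas of polynomial length.

Before the switch, integration by parts gives

$$Y=\mathbf bU+\boldsymbol\sigma z+\xi,\qquad \beta_k=\dot{\mathbf L}_k\xi_k,\qquad \zeta=\mathbf LY.$$

Consequently $\zeta(T)=\mathbf L(\tau)Y(\tau)+\int_\tau^T\mathbf L\boldsymbol\sigma\,dw_0$. The major agent's best-response problem is thus exactly (4), for every $N$ divisible by $K$. Multiplying $D_0$ by $\Lambda$, as in Appendix C, gives (a) and (b). ∎
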